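# Bayesian Coresets: A Short Convergence Proof for Accelerated Hard Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated Accelerated IHT builds a Bayesian coreset by non-negative hard thresholding with line search and momentum. Zhang, Khanna, Kyrillidis and Koyejo derive its iterative invariant through four lemmas, using restricted isometry constants up to order $4k$. We obtain the invariant from one expanded square and one eigenvalue bound. Our contraction factor involves only order $3k$ and is never larger than theirs. The coefficient of the residual in their theorem contains a slip, and we show by example that the printed inequality can fail. We prove the corrected inequality, which gives the printed one after a rescaling that leaves the iterates unchanged.

## 1 Introduction

A Bayesian coreset is a small weighted subset of the data that stands in for the full dataset during posterior inference (Huggins et al., 2016; Campbell and Broderick, 2019). Zhang et al. (2021) choose a coreset of size $k$ by sparse non-negative least squares, using an accelerated form of iterative hard thresholding (IHT). Their main theorem bounds the error of each iterate by the two preceding errors and the optimal residual.

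The difficulty in their proof comes from momentum. They compare the new iterate with the extrapolated point, which brings four supports into one estimate: those of three iterates and of the optimum. They then restrict to a support, split a Gram matrix into diagonal and off-diagonal blocks, and bound each block by its own lemma. The momentum step is expanded last.

We expand it first. The standard projection inequality (Foucart, 2012) is linear in the extrapolated point, so it separates into one term for each past iterate. Each term involves only three supports, and the same eigenvalue bound handles both.

**Contributions.**

- We give a short, self-contained proof of the invariant, with no auxiliary lemmas, no restriction of the gradient step to a support, and no off-diagonal estimate.
- The proof gives the factor $2(\kappa-1)$, where $\kappa$ is the restricted condition number of order $3k$. We show that this is at most the original factor.
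- We correct the residual coefficient and prove that a correction is necessary.

## 2 Problem Formulation

The columns of $\Phi\in\mathbb R^{m\times n}$ are the centered and scaled log-likelihoods of $n$ observations, evaluated at $m$ parameter samples. Their sum is $y=\Phi\mathbf 1$. Let $\mathcal C_s$ be the set of vectors in $\mathbb R^n$ with at most $s$ nonzero entries, and let $\|\cdot\|$ be the Euclidean norm.

**The Bayesian Coreset Problem.** *Find*

$$
w^*\in\operatorname*{arg\,min}_{w\in\mathcal C_k\cap\mathbb R^n_+} f(w),\qquad f(w)=\|y-\Phi w\|^2 .
$$

We fix a minimizer $w^*$ and write $\epsilon=y-\Phi w^*$. Our upper bounds hold for arbitrary $y$.

## 3 Our Approach

### 3.1 Accelerated IHT

We analyze Algorithm 2 of Zhang et al. (2021) without modification.

> **Automated Accelerated IHT (A-IHT).** Set $z_0=w_0=0$. For $t=0,1,\dots$:
>
> 1. Form $g_t$ from $\nabla f(z_t)$ by keeping the entries on $\operatorname{supp}(z_t)$ and the $k$ other entries of largest magnitude.
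> 2. Set $\mu_t=\|g_t\|^2/(2\|\Phi g_t\|^2)$.
> 3. Let $w_{t+1}$ be a point of $\mathcal C_k\cap\mathbb R^n_+$ nearest to $v_t=z_t-\mu_t\nabla f(z_t)$.
> 4. Choose $\tau_{t+1}$ by line search on $f$, and set $z_{t+1}=w_{t+1}+\tau_{t+1}(w_{t+1}-w_t)$.

Since $z_t\in\mathcal C_{2k}$, we have $g_t\in\mathcal C_{3k}$. If $g_t=0$, the whole gradient vanishes and $\mu_t$ may be given any value. We set $w_{-1}=0$ and $\tau_0=0$, and write $e_t=w_t-w^*$.

The closed form for $\tau_{t+1}$ printed by Zhang et al. is half the exact line-search minimizer. All our results hold for either choice.

### 3.2 Theoretical Analysis of Convergence

**Assumption 1 (Restricted Isometry Property).** *For $s\in\{k,2k,3k,4k\}$ there are constants $\alpha_s,\beta_s$, with $\alpha_s>0$ for $s\le 3k$, such that*

$$
\alpha_s\|x\|^2\le\|\Phi x\|^2\le\beta_s\|x\|^2\qquad\text{for all }x\in\mathcal C_s .
$$

These constants need not be optimal. The contraction factor of Zhang et al. is

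$$
\rho=2\max\Big\{\frac{\beta_{2k}}{\alpha_{3k}}-1,\;1-\frac{\alpha_{2k}}{\beta_{3k}}\Big\}+\frac{\beta_{4k}-\alpha_{4k}}{\alpha_{3k}} .
$$

Let $\alpha$ and $\beta$, without subscripts, be the minimum and maximum of $\|\Phi x\|^2$ over unit vectors in $\mathcal C_{3k}$, and put $\kappa=\beta/\alpha$. All proofs are in Appendix A.

**Theorem 1.** *Under Assumption 1, the iterates of A-IHT satisfy, for every $t\ge0$,*

$$
\|e_{t+1}\|\le 2(\kappa-1)\Big(|1+\tau_t|\,\|e_t\|+|\tau_t|\,\|e_{t-1}\|\Big)+\frac{2\sqrt{\beta_{2k}}}{\alpha_{3k}}\|\epsilon\| . \tag{1}
$$

*Moreover $2(\kappa-1)\le\rho$, and therefore*

$$
\|e_{t+1}\|\le \rho\,|1+\tau_t|\,\|e_t\|+\rho\,|\tau_t|\,\|e_{t-1}\|+\frac{2\sqrt{\beta_{2k}}}{\alpha_{3k}}\|\epsilon\| . \tag{2}
$$

For example, if $\alpha_s=1-\delta$ and $\beta_s=1+\delta$ at every order, then $\rho=6\delta/(1-\delta)$, while $2(\kappa-1)\le4\delta/(1-\delta)$.

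**The residual coefficient.** Inequality (2) is Theorem 1 of Zhang et al., except that they print the last term as $2\beta_{3k}\sqrt{\beta_{2k}}\|\epsilon\|$. Their argument reaches $4\mu_t\sqrt{\beta_{2k}}\|\epsilon\|$, as ours does. At the end of their Lemma 4 they bound $4\mu_t$ by $2\beta_{3k}$, although the bound they have established is $2/\alpha_{3k}$. Thus (2) is the statement that their proof supports.

The printed inequality follows from (2) whenever $\epsilon=0$ or $\alpha_{3k}\beta_{3k}\ge1$. The latter condition is a normalization. Multiplying $(\Phi,y)$ by $c>0$ changes neither the iterates nor any term of (2), but it multiplies both $\alpha_{3k}\beta_{3k}$ and the printed residual term by $c^4$. At the scale where $\alpha_{3k}\beta_{3k}=1$, the two statements are identical. Without some such condition, the printed statement is false.

**Proposition 1.** *There are instances with $k=1$, $n=4$, centered columns and $y=\Phi\mathbf 1$ on which (2) fails at $t=1$ if its last term is replaced by $2\beta_{3k}\sqrt{\beta_{2k}}\|\epsilon\|$. One has $\rho=1/2$. Another has constants of the form $\alpha_s=1-\delta$, $\beta_s=1+\delta$.*

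Linear convergence in the zero-residual case is unaffected by the correction.

**Corollary 1.** *Suppose Assumption 1 holds and $\epsilon=0$. Fix $t\ge1$ and put $\tau=\max_{1\le i\le t}|\tau_i|$. If $r>0$ satisfies $2(\kappa-1)\le r<1/(1+2\tau)$, then*

$$
f(w_{t+1})-f(w^*)\le\phi^t\Big(\frac{\beta_{2k}}{\alpha_{2k}}f(w_1)+\frac{r\tau\beta_{2k}}{\phi\,\alpha_k}f(w_0)\Big),
$$

*where $\phi=\big(r(1+\tau)+\sqrt{r^2(1+\tau)^2+4r\tau}\big)/2<1$.*

Taking $r=\rho$ recovers the linear convergence guarantee of Zhang et al. under their condition $\rho<1/(1+2\tau)$.

## 4 Related Work

The individual tools in our proof are known. Expanding the square in the nearest-point inequality and then applying a restricted spectral bound is the analysis of plain IHT by Foucart (2012). Oymak et al. (2015) give a related bound for general nonconvex constraints. Controlling a line-search step through restricted isometry constants appears in Blumensath and Davies (2010) and Kyrillidis and Cevher (2014). The factor $4\delta/(1-\delta)$ is familiar from normalized IHT without momentum (Tanner and Wei, 2013). Our comparison with $\rho$ uses a sign flip on disjoint supports, as in Candès (2008, Lemma 2.1).

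Apart from Zhang et al. (2021), the closest work is Khanna and Kyrillidis (2018). They start from the same projection inequality and state a two-step invariant with constants of order $3k$. Their algorithm has a restricted gradient, constant momentum and no sign constraint, and their invariant assumes a fixed step computed from the isometry constants. It therefore does not cover A-IHT.

Recursions that treat past iterates term by term also occur for conjugate-gradient and heavy-ball thresholding (Blanchard et al., 2015; Sun et al., 2023); see also Mukhopadhyay and Mukherjee (2026). Those methods evaluate the gradient at a $k$-sparse iterate, so the fourth support does not arise.

What we add is that early expansion of the momentum step lets the elementary argument cover A-IHT, and that the resulting factor is always at most $\rho$. We know of no earlier proof of this invariant other than the original, and of no earlier correction to its residual term.

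## 5 Conclusion

Non-negativity, line search and momentum add almost nothing to the analysis of IHT once the momentum step is expanded before norms are taken. The proof of Theorem 1 allows arbitrary real $\tau_t$. It uses only that feasible points are $k$-sparse, that $w^*$ is feasible, and that the projection is exact. It therefore applies to any nonempty closed subset of $\mathcal C_k$, including structured sparsity models.

## Appendix A: Proofs

Section A.1 is the entire proof of the main theorem. It does not depend on the sections after it.

### A.1 Proof of Theorem 1

**The invariant.** Put $M=I-2\mu_t\Phi^\top\Phi$. Since $g_t\in\mathcal C_{3k}$, we have $1/\beta\le2\mu_t\le1/\alpha$ (if $g_t=0$, choose $\mu_t$ in this range). Every principal submatrix of $M$ of size at most $3k$ is therefore symmetric with eigenvalues in $[1-\kappa,\,1-1/\kappa]$, and so has operator norm at most $\kappa-1$.

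By the definition of the algorithm,

$$
v_t-w^*=M\big((1+\tau_t)e_t-\tau_te_{t-1}\big)+2\mu_t\Phi^\top\epsilon .
$$

As $w^*$ is feasible, $\|w_{t+1}-v_t\|^2\le\|w^*-v_t\|^2$. Expanding the square gives

$$
\begin{aligned}
\|e_{t+1}\|^2&\le2\langle e_{t+1},v_t-w^*\rangle\\
&=2(1+\tau_t)\langle e_{t+1},Me_t\rangle-2\tau_t\langle e_{t+1},Me_{t-1}\rangle+4\mu_t\langle\Phi e_{t+1},\epsilon\rangle .
\end{aligned}
$$

For each $j$, both $e_{t+1}$ and $e_j$ are supported on $\operatorname{supp}(w_{t+1})\cup\operatorname{supp}(w_j)\cup\operatorname{supp}(w^*)$, which has at most $3k$ elements. Hence

$$
|\langle e_{t+1},Me_j\rangle|\le(\kappa-1)\|e_{t+1}\|\,\|e_j\| .
$$

Since $e_{t+1}\in\mathcal C_{2k}$ and $4\mu_t\le2/\alpha\le2/\alpha_{3k}$, the residual term is at most $(2\sqrt{\beta_{2k}}/\alpha_{3k})\|e_{t+1}\|\|\epsilon\|$. Dividing by $\|e_{t+1}\|$ proves (1), which is trivial if $e_{t+1}=0$.

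**Comparison with $\rho$.** Take a unit vector in $\mathcal C_{3k}$ attaining $\beta$, and write it as $u+u'$ with $u,u'\in\mathcal C_{2k}$ disjointly supported. Then $u-u'$ is also a unit vector in $\mathcal C_{3k}$, so

$$
\beta+\alpha\le\|\Phi(u+u')\|^2+\|\Phi(u-u')\|^2=2\|\Phi u\|^2+2\|\Phi u'\|^2\le2\beta_{2k}.
$$

Together with $\alpha_{3k},\alpha_{4k}\le\alpha$ and $\beta\le\beta_{4k}$, this gives

$$
2(\beta-\alpha)\le2(\beta_{2k}-\alpha)+(\beta-\alpha)\le2(\beta_{2k}-\alpha_{3k})+(\beta_{4k}-\alpha_{4k})\le\alpha_{3k}\,\rho\le\alpha\rho .
$$

Thus $2(\kappa-1)\le\rho$, and (2) follows. ∎

### A.2 Proof of Proposition 1

For $\lambda>0$ and $0<a<b\le1-a$, let

$$
G=\lambda\begin{pmatrix}1&-a&0&0\\-a&b&0&0\\0&0&b-a&0\\0&0&0&b-a\end{pmatrix}.
$$

By Gershgorin's theorem, its eigenvalues lie in $[\lambda(b-a),\lambda(1+a)]$. Choose four vectors with Gram matrix $G$ in the zero-sum hyperplane of $\mathbb R^5$ as the columns of $\Phi$, and let $y=\Phi\mathbf 1$. Then $f(w)=(\mathbf 1-w)^\top G(\mathbf 1-w)$ and

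$$
-\tfrac12\nabla f(0)=G\mathbf 1=\lambda(1-a,\;b-a,\;b-a,\;b-a).
$$

**The optimum.** On the $i$th axis, the best weight is $(G\mathbf 1)_i/G_{ii}>0$, and it lowers $f$ from $f(0)$ by $(G\mathbf 1)_i^2/G_{ii}$. This decrease equals $\lambda(1-a)^2$ for $i=1$. For the other axes it is at most $\lambda(b-a)\le\lambda(1-2a)$. The unique optimum is therefore $w^*=(1-a,0,0,0)$, and

$$
\|\epsilon\|^2=\lambda(3b-2a-a^2)<3\lambda b .
$$

**The first iteration.** The vector $g_0$ lies on the first axis, so $2\mu_0=1/\lambda$ and $w_1=w^*$. This point minimizes $f$ on the line through $w_0$ and $w_1$. Hence $\tau_1=0$ and $z_1=w^*$.

**The second iteration.** Now $-\frac12\nabla f(z_1)=\lambda(0,\;b-a^2,\;b-a,\;b-a)$. So $g_1$ lies on the second axis, $2\mu_1=1/(\lambda b)$, and

$$
v_1=\big(1-a,\;1-a^2/b,\;1-a/b,\;1-a/b\big).
$$

Since $a<b<1$, the second entry is strictly the largest. Thus $w_2=(0,1-a^2/b,0,0)$ and $\|e_2\|>\sqrt2\,(1-a)$.

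**The violation.** Use one upper constant $\beta_s=B$ at all orders. Because $e_1=0$ and $\tau_1=0$, the printed inequality would give

$$
\|e_2\|\le2B^{3/2}\|\epsilon\|<2\sqrt{3\lambda bB^3}.
$$

Both rows below satisfy Assumption 1 by the eigenvalue bounds on $G$.

| $a$ | $b$ | $\lambda$ | $\alpha_s$ | $B$ | $3\lambda bB^3$ | Feature |
|---|---|---|---|---|---|---|
| $0.05$ | $0.95$ | $0.5$ | $0.45$ | $0.525$ | $<0.21$ | $\rho=1/2$ |
| $0.005$ | $0.01$ | $1$ | $0.005$ | $1.995$ | $<0.24$ | $\delta=0.995$ |

In each case the printed inequality would give $\|e_2\|<1$, whereas $\|e_2\|>1.3$. Using optimal isometry constants only lowers the printed bound. ∎

### A.3 Proof of Corollary 1

Put $p=r(1+\tau)$ and $q=r\tau$, so that $p+q<1$. The number $\phi$ is the positive root of $x^2-px-q$. Hence $\phi=p+q/\phi$, and $\phi<1$ because the polynomial is positive at $1$.

For $1\le i\le t$, inequality (1) and Cauchy–Schwarz give

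$$
\|e_{i+1}\|^2\le\big(p\|e_i\|+q\|e_{i-1}\|\big)^2\le(p+q)\big(p\|e_i\|^2+q\|e_{i-1}\|^2\big).
$$

Dropping the factor $p+q$ and adding $(q/\phi)\|e_i\|^2$ to both sides, we get

$$
\|e_{i+1}\|^2+\frac q\phi\|e_i\|^2\le\phi\Big(\|e_i\|^2+\frac q\phi\|e_{i-1}\|^2\Big).
$$

Iterating yields $\|e_{t+1}\|^2\le\phi^t\big(\|e_1\|^2+(q/\phi)\|e_0\|^2\big)$.

Since $\epsilon=0$, we have $f(w^*)=0$ and $f(w_i)=\|\Phi e_i\|^2$. Every $e_i$ lies in $\mathcal C_{2k}$, and $e_0=-w^*$ lies in $\mathcal C_k$. Assumption 1 therefore gives

$$
f(w_{t+1})\le\beta_{2k}\|e_{t+1}\|^2,\qquad \|e_1\|^2\le \frac{f(w_1)}{\alpha_{2k}},\qquad \|e_0\|^2\le \frac{f(w_0)}{\alpha_k}.
$$

Substituting these three bounds proves the corollary. ∎
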